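# Accelerated Multiplicative Weights Update Avoids Saddle Points under Every Common Schedule, but Not without Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Panageas and Wang derived an Accelerated Multiplicative Weights Update (A-MWU) from Riemannian Accelerated Gradient Descent (RAGD). Their main theorem states that RAGD almost always avoids strict saddles when its step-sizes stay above a positive constant. We prove avoidance for every parameter schedule shared by the agents. The step-sizes may oscillate, vanish or be summable, and the saddles may be degenerate or non-isolated. For A-MWU the result includes saddles on the boundary, and we characterize the schedules that guarantee second-order stationary limits. If the agents use different schedules, the step-size threshold for avoidance is of order $\mu/L^2$. Avoidance holds up to $4\mu/L^2$, while above a constant multiple of this value three agents can converge to a strict saddle from every initial point.

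## 1 Introduction

The problem studied here is
$$\min_{x\in\Delta}f(x),\qquad \Delta=\Delta_1\times\dots\times\Delta_n,$$
where agent $i$ controls a point of the probability simplex $\Delta_i$ and $f$ is a non-convex $C^2$ function. We also study the same problem on a product of Riemannian manifolds, solved by the RAGD of Zhang and Sra [2018].

With constant parameters, saddle avoidance follows from the center-stable manifold theorem. This covers gradient descent [Panageas and Piliouras, 2017; Lee et al., 2019], the heavy-ball method [O'Neill and Wright, 2019], and MWU on the closed set $\Delta$ [Panageas et al., 2019b]. Vanishing step-sizes without momentum are treated by Panageas et al. [2019a], Muşat and Boumal [2026] and, with noise, Qiu et al. [2026]. The general theorem of Muşat and Boumal, which Chae and Kim [2026] apply to schedule-free methods, needs a non-summability condition and one splitting preserved by all the linearizations. Dixit et al. [2023] treat Nesterov's method in $\mathbb R^d$ with a constant step-size and convergent momentum.

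The closest work is Feng et al. [2022, Theorem 4]. It states avoidance for RAGD when $0<c\le\alpha_t<1/L$ and $f$ is strongly geodesically convex near its local minima. The stable manifold theorem behind it concerns linearizations that are diagonal in a fixed basis and have no eigenvalue $1$. Varying parameters generally violate the first requirement, and a singular Hessian violates the second. That paper mentions boundary saddles in a remark without proof, and its appendix lets each agent choose its own parameters.

**Table 1: Comparison with earlier avoidance results.**

| | Momentum | Step-sizes | Domain |
|---|---|---|---|
| Panageas et al. [2019b] | none | constant | closed simplices |
| Feng et al. [2022] | variable | bounded below | manifolds, open simplices |
| Dixit et al. [2023] | convergent | constant | $\mathbb R^d$ |
| Muşat and Boumal [2026] | none | admissible, non-summable | manifolds |
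| This paper | any RAGD schedule | no lower bound or regularity | manifolds, closed simplices |

We ask which schedules make acceleration avoid saddles. Our contributions are as follows.

- RAGD avoids all strict saddles under every common schedule, with no convexity assumption (Theorem 3).
- A-MWU also avoids boundary saddles, without strict complementarity. Second-order stationarity of its limits is guaranteed exactly when an explicit series diverges. This allows $\alpha_t\asymp t^{-2}$ (Theorem 4).
- Agent-dependent schedules avoid saddles for step-sizes up to $4\mu/L^2$, and this bound is sharp up to an absolute constant (Theorems 3–5). In particular, avoidance is false in the multi-agent generality allowed by Feng et al. [2022, Assumption 1].

## 2 Preliminaries

**Manifolds.** Let $M=M_1\times\dots\times M_n$ be a product of complete connected Riemannian manifolds. Let $f$ be $C^2$ on an open subset of $M$, with $\|\operatorname{Hess}f\|\le L$. The logarithm $\operatorname{Log}_xv$ is defined when $v$ is outside the cut locus of $x$. An orbit that becomes undefined is counted as not converging.

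**Strict saddle point.** A strict saddle is a critical point at which the Hessian has a negative eigenvalue.

**Simplices.** On $\Delta$ we assume that each agent has at least two actions and that $f$ is $C^2$ in a neighborhood of $\Delta$. Let $\Sigma(x)$ be block diagonal with blocks $\operatorname{diag}(x_i)-x_ix_i^\top$. Here $L$ denotes a positive bound on $\|\Sigma^{1/2}\nabla^2f\,\Sigma^{1/2}\|$ over $\Delta$. Any bound on $\|\nabla^2f\|$ will do.

**Second-order stationarity.** A point $z\in\Delta$ is a *face saddle* if it is a strict saddle of $f$ restricted to the relatively open face containing $z$. Interior strict saddles are a special case. The point $z$ is a *KKT point* if $\partial_{ij}f(z)=\min_k\partial_{ik}f(z)$ whenever $z_{ij}>0$. As in Panageas et al. [2019b], a *second-order stationary point* is a KKT point that is not a face saddle.

## 3 Algorithm

Fix $0<\mu\le L$. A *schedule* consists of $\gamma_0>0$ and sequences $\alpha_t\in(0,1/L)$ and $\beta_t\ge0$, chosen in advance. Define $s_t\in(0,1)$ and the remaining coefficients by
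$$s_t^2=\alpha_t\bar\gamma_{t+1},\qquad \bar\gamma_{t+1}=(1-s_t)\gamma_t+s_t\mu,\qquad \gamma_{t+1}=\frac{\bar\gamma_{t+1}}{1+\beta_t},$$
$$\theta_t=\frac{s_t\gamma_t}{\gamma_t+s_t\mu},\qquad \zeta_t=\frac{(1-s_t)\gamma_t}{\bar\gamma_{t+1}},\qquad \eta_t=\frac{s_t}{\bar\gamma_{t+1}}.$$
Each agent has a schedule, and its coefficients multiply its own block. RAGD is
$$\begin{aligned}
y_t&=\operatorname{Exp}_{x_t}(\theta_t\operatorname{Log}_{x_t}v_t),\\
x_{t+1}&=\operatorname{Exp}_{y_t}(-\alpha_t\operatorname{grad}f(y_t)),\\
v_{t+1}&=\operatorname{Exp}_{y_t}(\zeta_t\operatorname{Log}_{y_t}v_t-\eta_t\operatorname{grad}f(y_t)).
\end{aligned}\tag{1}$$
A-MWU performs the same three steps multiplicatively.

**Algorithm 1 (A-MWU).** Start from $x_0,v_0$ in the relative interior of $\Delta$. Repeat the following updates, normalizing each block to sum to one:
$$\begin{aligned}
y_{ij}(t)&\propto x_{ij}(t)^{1-\theta_t^i}\,v_{ij}(t)^{\theta_t^i},\\
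x_{ij}(t+1)&\propto y_{ij}(t)\exp(-\alpha_t^i\partial_{ij}f(y_t)),\\
v_{ij}(t+1)&\propto y_{ij}(t)^{1-\zeta_t^i}\,v_{ij}(t)^{\zeta_t^i}\exp(-\eta_t^i\partial_{ij}f(y_t)).
\end{aligned}$$

The pseudocode of Feng et al. [2022] is a simplified version, which uses the linear MWU step and omits the coefficient $\eta_t$. We keep the coefficients of (1) and make no claim about the simplified version.

We consider two regimes.

- **(A1) Common schedule.** All agents use the same schedule, which is arbitrary. This includes the single-agent case.
- **(A2) Uncoordinated schedules.** The schedules may differ, and $0<c\le\alpha_t^i\le\bar\alpha$, where $\bar\alpha<1/L$ and $\bar\alpha\le4\mu/L^2$.

For $a>0$, replacing $(f,\alpha,\mu,\gamma)$ by $(af,\alpha/a,a\mu,a\gamma)$ does not change the iterates. We may therefore normalize $L$.

## 4 Saddle Avoidance Analysis

Put $h_t=\sqrt{\alpha_t}$ and define the momentum $q_t=(\theta_t/h_t)\operatorname{Log}_{x_t}v_t$. In Euclidean space, with $G=\nabla f$, iteration (1) becomes
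$$y_t=x_t+h_tq_t,\quad r_t=q_t-h_tG(y_t),\quad x_{t+1}=x_t+h_tr_t,\quad q_{t+1}=\rho_tr_t.\tag{2}$$
The damping $\rho_t\in(0,1)$ depends only on the schedule (Appendix A.1). A-MWU has the same form in logarithmic coordinates.

The linearizations of (2) need not share an invariant splitting. We therefore follow the difference of two orbits, in the tradition of the Hadamard–Perron cone method. In the next theorem, (ii) says that both orbits stay near a saddle, and (iii) holds if both approach critical points.

**Theorem 1.** *Let $L=1$ and assume (A1) or (A2). Let $H$ be symmetric with $\|H\|\le1$, and suppose that its negative spectral subspace $E^-$ is nonzero. There is $\epsilon>0$ such that, for every $T$, no sequence $(x_t,q_t)_{t\ge T}$ has all three properties below. Here $y_t=x_t+h_tq_t$ and $\sigma_t=|x_t|+|q_t|$.*

*(i) $x_T\in E^-\setminus\{0\}$ and $q_T=0$.*

*(ii) For some errors with $|a_t|,|b_t|\le\epsilon\sigma_t$,*
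$$x_{t+1}=y_t-h_t^2(Hy_t-a_t),\qquad q_{t+1}=\rho_t\bigl(q_t-h_t(Hy_t-b_t)\bigr).$$

*(iii) $Hx_t$ is bounded and $|Hy_t|\le\epsilon\sigma_t+o(1)$.*

Under (A1) the proof shows that the two gradients stay apart. It does not need the orbits to diverge, which is why no condition on $\sum\alpha_t$ appears.

For a global statement, the gradient step must not collapse sets of positive measure. Feng et al. [2022] obtain this by taking the step-size small enough. We state the requirement explicitly.

**Assumption 1.** For every $t$, the map $F_t(y)=\operatorname{Exp}_y(-\alpha_t\operatorname{grad}f(y))$ has invertible differential almost everywhere.

**Proposition 2.** *Under Assumption 1, preimages of null sets under each RAGD step are null. The same holds for A-MWU with no further assumption.*

*Assumption 1 always holds in nonpositive sectional curvature. If the curvature is at most $K>0$ and $|\operatorname{grad}f|\le\Gamma$, it holds whenever*
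$$\alpha_t^i<\frac{\arctan(\Gamma\sqrt K/L)}{\Gamma\sqrt K}.$$

The use of almost everywhere invertibility and of curvature-dependent step bounds follows the analysis of gradient descent by Muşat and Boumal [2025]. We can now state the main theorem.

**Theorem 3.** *Suppose that Assumption 1 and one of (A1), (A2) hold. The set of $(x_0,v_0)\in M\times M$ from which RAGD satisfies $(x_t,v_t)\to(z,z)$ for some strict saddle $z$ has measure zero.*

**Remark.** Convergence of the pair is the notion used in the proof of Feng et al. [2022]. It follows from $x_t\to z$ if $f$ is defined on all of $M$ and $0<c\le\alpha_t^i\le\bar\alpha<1/L$. Indeed, in that case
$$d(y_t,z)\le\frac{d(x_{t+1},z)}{1-\bar\alpha L},\qquad d(v_{t+1},y_t)\le(1-c\mu)\,d(v_t,y_t)+\frac{|\operatorname{grad}f(y_t)|}{\mu}.$$

A-MWU is not differentiable on the boundary of $\Delta$, because it takes geometric means. Theorem 1 still applies there. For each agent define the *effective step*
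$$\tau_t=h_t\sum_{k=0}^th_k\,\rho_k\rho_{k+1}\cdots\rho_{t-1}.$$
This is the distance moved at time $t$ by (2), started from rest, under a constant unit gradient.

**Theorem 4.** *Run A-MWU under (A1) or (A2).*

*(a) For almost every $(x_0,v_0)$, the sequence $x_t$ does not converge to a face saddle.*

*(b) If $\sum_t\tau_t^i=\infty$ for all $i$, then the limit of every convergent sequence $x_t$ is a KKT point. Hence, for almost every start, the limit is second-order stationary whenever it exists.*

*(c) If $\sum_t\tau_t^i<\infty$ for some $i$, then agent $i$ converges to an interior point of $\Delta_i$ from every start. For $f(x)=x_{i1}$, no limit is a KKT point.*

**Remark.** Since $\tau_t\ge\alpha_t$, part (b) covers all non-summable step-sizes. It also covers some summable ones. Take $\gamma_0=\mu$, $\beta_t=0$ and $\alpha_t=1/(L(t+2)^2)$. Then $s_t\le1/(t+2)$ and $\rho_t=(1-s_t)/(1+s_{t+1})$. The terms with $k\ge t/2$ give $\tau_t=\Omega(1/t)$.

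The restriction on the step-sizes in (A2) cannot be removed.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Whenever $C\mu/L^2\le\bar\alpha<1/L$, there are periodic schedules for three agents, with $0<\alpha_t^i\le\bar\alpha$, $\beta_t^i>0$ and $\gamma_0^i=\mu/2$, such that:*

*(a) for a quadratic on $\mathbb R^3$ with smoothness constant $L$, RAGD converges to a nondegenerate strict saddle from every $(x_0,v_0)$;*

*(b) for a quadratic with smoothness constant $L$ on a product of three two-action simplices, A-MWU converges to an interior strict saddle from a nonempty open set of initial pairs.*

Muşat and Boumal [2026, Remark 2.7] give abstract unstable matrices with different splittings whose product vanishes. Theorem 5 shows that RAGD itself produces such cancellation, and identifies the step-size scale at which it starts. The proof uses controllability on Lie groups in the manner of Jurdjevic and Sussmann [1972].

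## 5 Conclusion

Under a common schedule, saddle avoidance needs no lower bound, regularity or divergence condition on the parameters. Without coordination, it can be guaranteed only for step-sizes of order at most $\mu/L^2$. At that scale, for $\gamma_0\le\mu$, the contraction factor $1-s_t$ of Zhang and Sra [2018] is $1-O(\mu/L)$. So the safe range is the one in which their guarantee gives no acceleration.

As in Feng et al. [2022], the avoidance results randomize the pair $(x_0,v_0)$ and do not assert that the iterates converge. The best constant in the threshold remains open.

## Appendix

### A.1 Parameters of A-MWU

For each agent define
$$\ell_t=\frac{(1-s_t)h_t}{s_t},\qquad \rho_t=\frac{\ell_t\theta_{t+1}}{h_{t+1}},\qquad \omega_t=\Bigl(1+\frac{s_t\mu}{\gamma_t}\Bigr)^{-1/2}\Bigl(1+\frac{s_t\gamma_t}{\bar\gamma_{t+1}}\Bigr)^{-1/2}.$$
From $s_t=h_t\sqrt{\bar\gamma_{t+1}}$ and $\gamma_t+s_t\mu=\bar\gamma_{t+1}+s_t\gamma_t$ we get
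$$\frac{\theta_t}{h_t}=\sqrt{\gamma_t}\,\omega_t,\qquad \rho_t=\frac{(1-s_t)\,\omega_{t+1}}{\sqrt{1+\beta_t}},\qquad \omega_t\le\frac1{1+h_t\sqrt\mu}.\tag{3}$$
The inequality uses $(1+a)(1+b)\ge(1+\sqrt{ab})^2$. We also have $\gamma_t\le\max(\gamma_0,\mu)$, $0<\theta_t,\zeta_t<1$ and $\eta_t\le1/\mu$.

### A.2 Derivation of the momentum form

Let $\tilde q_t$ be the parallel transport of $q_t$ to $y_t=\operatorname{Exp}_{x_t}(h_tq_t)$. Put $g_t=\operatorname{grad}f(y_t)$ and $r_t=\tilde q_t-h_tg_t$. In each factor $y_t$ lies on the minimizing geodesic from $x_t$ to $v_t$, so $\operatorname{Log}_{y_t}v_t=(1-\theta_t)h_t\tilde q_t/\theta_t$. Since $\zeta_t(1-\theta_t)/\theta_t=(1-s_t)/s_t$ and $\eta_t=h_t^2/s_t$,
$$\zeta_t\operatorname{Log}_{y_t}v_t-\eta_tg_t=-h_t^2g_t+\ell_tr_t.\tag{4}$$
In Euclidean space this says $v_{t+1}-x_{t+1}=\ell_tr_t$, which gives (2).

For A-MWU, choose a reference action $j_i$ for each agent and use the coordinates $\log(x_{ij}/x_{ij_i})$, $j\ne j_i$. The same computation gives (2) with the bounded vector field
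$$G_{ij}=\partial_{ij}f-\partial_{ij_i}f.\tag{5}$$

We will use a quadratic version of the Hamiltonian of Jin et al. [2018]. Let $H$ be symmetric and $h$ diagonal, and set $y=x+hq$, $g=Hy$, $r=q-hg$, $x'=y-h^2g$. Expanding both sides around $y$ gives
$$\langle x',Hx'\rangle+|r|^2=\langle x,Hx\rangle+|q|^2-\langle hq,Hhq\rangle-\langle hg,(I-hHh)hg\rangle.\tag{6}$$

### A.3 Proof of Theorem 1

We start with a Sturm-type comparison between an oscillator and a free particle with the same damping.

**Lemma 6.** *Let $h_t,\rho_t\in(0,1]$ be scalars and let $0\le\lambda\le1$. Let $(x_t,q_t)$ solve (2) on $\mathbb R$ with $G(y)=\lambda y$, and let $(\bar x_t,\bar q_t)$ solve it with $G=0$. If both have the same nonnegative data at time $k$, then for $t\ge k$,*
$$|x_t|\le\bar x_t,\qquad |q_t|\le\bar x_t+\bar q_t.$$

*Proof.* The sequence $\bar x_t$ is nondecreasing. Let $m\ge k$ be the first time with $r_m<0$, or $m=\infty$ if there is none. Before time $m$ we have $0\le r_t\le q_t$. By induction, $0\le x_t\le\bar x_t$ and $0\le q_t\le\bar q_t$ for $t\le m$.

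Suppose $m<\infty$. Then $\lambda>0$, $0\le y_m\le\bar x_{m+1}$ and $|r_m|\le h_m\lambda y_m$. Hence
$$\lambda x_{m+1}^2+q_{m+1}^2\le\lambda y_m^2\bigl[(1-h_m^2\lambda)^2+h_m^2\lambda\bigr]\le\lambda y_m^2.$$
By (6), $\lambda x_t^2+q_t^2$ is nonincreasing. Thus $|x_t|,|q_t|\le y_m\le\bar x_t$ for $t>m$. ∎

Choose $\kappa\in(0,1/2]$ such that $H\preceq-2\kappa I$ on $E^-$. We assume (i) and (ii) and contradict (iii).

**Case (A1).** Superscripts $-$ and $+$ denote components in $E^-$ and in its orthogonal complement. Put
$$\xi_t=|x_t^-|,\quad w_t=|y_t^-|,\quad \delta=\kappa/3,\quad C_1=2+3\sqrt{2/\kappa},\quad \epsilon=\delta/C_1.$$
Define scalar sequences by $X_T=Q_T=0$ and
$$P_t=Q_t+h_tw_t,\qquad X_{t+1}=X_t+h_tP_t,\qquad Q_{t+1}=\rho_tP_t.$$
They describe a free particle driven by the force $w_t$. We prove by induction that
$$\xi_t\ge\xi_T+\kappa X_t,\quad \langle q_t^-,x_t^-\rangle\ge\kappa Q_t\xi_t,\quad |q_t^-|\le2Q_t,\quad \kappa Q_t^2\le2\xi_t^2,\tag{7}$$
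and that $|a_k|,|b_k|\le\delta w_k$ for $T\le k<t$. Both claims hold at $t=T$. Assume them at $t$.

*The errors at time $t$.* The pair $(x^+,q^+)$ starts at zero and receives the input $(h_k^2a_k^+,\rho_kh_kb_k^+)$ at step $k$. The pair $(X,Q)$ starts at zero and receives $(h_k^2w_k,\rho_kh_kw_k)$.

The four blocks of the propagator of $(x^+,q^+)$ are polynomials in $H$, whose spectrum on $(E^-)^\perp$ lies in $[0,1]$. Lemma 6, applied to the data $(1,0)$ and $(0,1)$, bounds their norms in terms of the free propagator. Summing over the inputs gives
$$|x_t^+|\le\delta X_t,\qquad |q_t^+|\le\delta(X_t+Q_t).$$
Together with (7), this yields
$$\sigma_t\le\xi_t+2\delta X_t+3Q_t\le C_1\xi_t.\tag{8}$$
Also $w_t\ge\langle y_t^-,x_t^-\rangle/\xi_t\ge\xi_t+\kappa h_tQ_t$. Hence $|a_t|,|b_t|\le\delta\xi_t\le\delta w_t$.

*The inequalities (7) at time $t+1$.* By (ii), $\xi_{t+1}\ge(1+(2\kappa-\delta)h_t^2)w_t$. Since $2\kappa-\delta=\kappa+2\delta$,
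$$\xi_{t+1}\ge w_t,\qquad \xi_{t+1}-\xi_t\ge\kappa h_tP_t+2\delta h_t^2w_t.\tag{9}$$
This proves the first inequality. Put $r=q_t-h_t(Hy_t-b_t)$, so that $q_{t+1}=\rho_tr$ and $h_tr=x_{t+1}-x_t+h_t^2(b_t-a_t)$. By (9),
$$\frac{\langle r^-,x_{t+1}^-\rangle}{\xi_{t+1}}\ge\frac{\xi_{t+1}-\xi_t}{h_t}-2\delta h_tw_t\ge\kappa P_t.$$
Moreover $|r^-|\le2Q_t+(1+\delta)h_tw_t\le2P_t$. Multiplying by $\rho_t$ gives the second and third inequalities. The fourth follows from $Q_{t+1}\le P_t$ and
$$\kappa(P_t^2-Q_t^2)\le2\kappa h_tP_tw_t\le2(\xi_{t+1}-\xi_t)\xi_{t+1}\le2(\xi_{t+1}^2-\xi_t^2).$$

This completes the induction. By (8), for all $t\ge T$,
$$|Hy_t|-\epsilon\sigma_t\ge2\kappa w_t-\delta\xi_t\ge\kappa\xi_T>0,$$
which contradicts (iii).

**Case (A2).** Constants may now depend on $H,c,\mu,\bar\alpha$. Put
$$m_t=|Hx_t|+|q_t|,\qquad \mathcal E_t=\langle x_t,Hx_t\rangle+|(I+\sqrt\mu\,h_t)q_t|^2.$$
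By (3), $\rho_t^i(1+\sqrt\mu\,h_{t+1}^i)\le1$. For $c\le h^2\le4\mu$ we have $(1+h\sqrt\mu)^2-1-h^2\ge c\mu$. So for a step without errors, (6) gives
$$\mathcal E_{t+1}-\mathcal E_t\le-c\mu|q_t|^2-c(1-\bar\alpha)|Hy_t|^2\le-c_1m_t^2$$
with $c_1>0$. The errors add $O(\epsilon\sigma_t^2)$. Also $|x_{t+1}-x_t|=O(m_t+\epsilon\sigma_t)$.

Let $V_t=\mathcal E_t+\nu^2|x_t|^2$ with $0<\nu<\sqrt{2\kappa}$. Then $V_T<0$. For every $x$ we have $-\langle x,Hx\rangle\le|Hx|^2/(2\kappa)$. Therefore $V_t<0$ implies $\sigma_t=O(m_t/\nu)$, and then
$$V_{t+1}-V_t\le\bigl(-c_1+O(\nu)+O(\epsilon/\nu^2)\bigr)m_t^2.$$
Choose $\nu$ and then $\epsilon$ so that the right side is at most $-c_1m_t^2/2$. Since
$$-V_t\le\frac{|Hx_t|^2}{2\kappa}\le\frac{m_t^2}{2\kappa},$$
the sequence $-V_t$ grows geometrically and $|Hx_t|\to\infty$. This contradicts (iii). ∎

### A.4 Proof of Proposition 2

An RAGD step is the composition
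$$(x,v)\mapsto(y,v)\mapsto(y,u)\mapsto(F_t(y),\operatorname{Exp}_yu),$$
where $y=\operatorname{Exp}_v((1-\theta_t)\operatorname{Log}_vx)$ and $u=\zeta_t\operatorname{Log}_yv-\eta_t\operatorname{grad}f(y)$. The first two maps are $C^1$ diffeomorphisms between open sets.

The third map has a block triangular differential. It is invertible almost everywhere, by Assumption 1 and because conjugate points are isolated along each geodesic. By the inverse function theorem, such a map pulls null sets back to null sets.

For A-MWU, use the same factorization in logarithmic coordinates, with $F_t(y)=y-\alpha_tG(y)$. The differential of $F_t$ is induced by $I-\alpha_t\nabla^2f\,\Sigma$ on the quotient by block-constant vectors. Since $\alpha_t$ commutes with $\Sigma$, the matrix $\alpha_t\nabla^2f\,\Sigma$ has the same eigenvalues as $\alpha_t\Sigma^{1/2}\nabla^2f\,\Sigma^{1/2}$. The latter has norm less than $1$, so $DF_t$ is invertible.

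For the curvature conditions, let $e$ be a unit vector. Then $DF_t(y)e=J(1)$, where $J$ is the Jacobi field along the gradient step with $J(0)=e$ and $J'(0)=-\alpha_t\operatorname{Hess}f(y)e$. Put $a=\max_i\alpha_t^i$ and $\chi=a\Gamma\sqrt K<\pi/2$.

As long as $J\ne0$, the Jacobi equation gives $|J|''\ge-\chi^2|J|$. Also $|J|'(0)\ge-aL$. By Sturm comparison and the step bound,
$$|J(u)|\ge\cos(\chi u)-\frac{aL}{\chi}\sin(\chi u)>0\qquad(0\le u\le1).$$
In nonpositive curvature the same argument gives $|J(u)|\ge1-aLu>0$. ∎

### A.5 Proof of Theorem 3

Normalize $L=1$. Fix a strict saddle $z$ and take normal coordinates at $z$ in each factor. In these coordinates the gradient is a $C^1$ map $g$ with $g(0)=0$ and $Dg(0)=H=\operatorname{Hess}f(z)$. Let $\epsilon$ be given by Theorem 1.

**Local form.** Let $\mathcal T_{x,u}$ be parallel transport along the geodesic from $x$ to $\operatorname{Exp}_xu$. In each factor, Taylor's formula gives smooth families of bilinear maps near the origin such that
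$$\begin{aligned}
\operatorname{Exp}_xu&=x+u+A_1(x,u)[u,u],\\
\mathcal T_{x,u}w&=w+A_2(x,u)[u,w],\\
\operatorname{Log}_{\operatorname{Exp}_yu}\operatorname{Exp}_y(u+w)&=w+A_3(y,u,w)[u,w].
\end{aligned}$$
The last formula holds because its left side equals $w$ whenever $u=0$ or $w=0$.

Let $R$ be small and suppose that $|x|,|q|,|\ell r|<R$. Write $g=g(y)$. By (4), an RAGD step is then
$$\begin{aligned}
y&=x+hq+h^2A_1(x,hq)[q,q],\\
r&=q-hg+hA_2(x,hq)[q,q],\\
x'&=y-h^2g+h^4A_1(y,-h^2g)[g,g],\\
q'&=\rho\bigl(r-h^2A_3(y,-h^2g,\ell r)[g,r]\bigr).
\end{aligned}$$

Take two such states, write $\delta$ for their differences, and put $\sigma=|\delta x|+|\delta q|$. Then $y,g,r=O(R)$ and $\delta y,\delta g,\delta r=O(\sigma)$. The difference of each term $A_j(\cdots)[\cdot,\cdot]$ is $O(R\sigma)$, uniformly in the schedule.

The only unbounded coefficient is $\ell$. In each factor, the dependence of $A_3$ on $\ell r$ contributes $O(\ell|\delta r||g||r|)=O(R^2\sigma)$, because $|\ell r|<R$. Finally, continuity of $Dg$ gives
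$$|\delta g-H(\delta x+h\,\delta q)|=o(1)\,\sigma\qquad\text{as }R\to0.\tag{10}$$
Fix $R=R_z$ so that these differences satisfy (ii) of Theorem 1 and the left side of (10) is at most $\epsilon\sigma$.

**A null set.** Let $S_{z,T}$ be the Borel set of states at time $T$ whose orbits satisfy $|x_t|,|q_t|,|\ell_tr_t|<R_z$ for all $t\ge T$, and $g(y_t)\to0$. The difference of two such orbits satisfies (ii), and by (10) it satisfies (iii).

Use $(x_T,q_T)$ as coordinates. By Theorem 1, every translate of $E^-\times\{0\}$ meets $S_{z,T}$ in at most one point. By Fubini's theorem, $S_{z,T}$ is null.

**Globalization.** This step follows Panageas and Piliouras [2017]. By Lindelöf's lemma, countably many balls $B(z,R_z)$ cover the strict saddles. Suppose that $(x_t,v_t)\to(z',z')$, where $z'$ is a strict saddle in one of these balls.

Then $y_t\to z'$ and $g(y_t)\to0$. By (3), $q_t\to0$. By (4) and $\eta_t\le1/\mu$, also $\ell_tr_t\to0$. So the state at some time $T$ lies in $S_{z,T}$. By Proposition 2, all such initial pairs lie in a countable union of null sets. ∎

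### A.6 Proof of Theorem 4

**Lemma 7.** *Let real sequences satisfy $r_t=q_t-h_tg_t$, $x_{t+1}=x_t+h_tr_t$ and $q_{t+1}=\rho_tr_t$. Assume that $h_t,\rho_t\in(0,1]$ and $|g_t|\le\Gamma$ for some $\Gamma>0$.*

1. *If $x_t$ converges, then $h_tq_t\to0$.*
2. *If $\sum\tau_t=\infty$ and $g_t\to g\ne0$, then $x_t\to-\operatorname{sign}(g)\,\infty$.*
3. *If $\sum\tau_t<\infty$, then $x_t$ converges.*

*Proof.* For part 1, if $\sum h_t<\infty$, then $q_t$ is bounded and $h_t\to0$. So let $\sum h_t=\infty$, and suppose that $r_t\ge\delta>0$ for arbitrarily large $t$. For such $t$, let $k$ be the largest index with $\sum_{j=k}^th_j\ge\delta/(2\Gamma)$. Then $k\to\infty$ with $t$.

We have $r_{j-1}\ge r_j-\Gamma h_j$ whenever the right side is positive. Hence $r_j\ge\delta/2$ for $k\le j\le t$, and $x_{t+1}-x_k\ge\delta^2/(4\Gamma)$. This contradicts convergence. The negative sign is symmetric, so $r_t\to0$ and $q_t\to0$.

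For the other parts, put $\pi_t=\rho_0\cdots\rho_{t-1}$ and $W_t=\sum_{k\le t}h_k/\pi_k$. Then $\tau_t=h_t\pi_tW_t$, and solving the recursion gives
$$x_{t+1}-x_t=\tau_t\cdot\frac{q_0-\sum_{k\le t}(h_k/\pi_k)g_k}{W_t}.$$
The fraction is bounded, which proves part 3. If $\sum\tau_t=\infty$, then $\sum h_t=\infty$, because $\sum\tau_t\le(\sum h_t)^2$. Thus $W_t\to\infty$ and the fraction tends to $-g$. This proves part 2. ∎

Normalize $L=1$. Part 3 of the lemma, applied to the logarithmic coordinates of agent $i$, proves (c).

**Proof of (b).** Suppose that $x_t\to z$. Choose the reference actions in the support of $z$. Split the logarithmic coordinates as $(Z,U)$, where $Z$ corresponds to the other supported actions and $U$ to the unsupported ones.

The $Z$-coordinates of $x_t$ converge, and by part 1 of Lemma 7 those of $y_t$ have the same limit. The $U$-coordinates of $x_t$ tend to $-\infty$. So do those of $y_t$, since $y_t-x_{t+1}=\alpha_tG(y_t)$ is bounded in these coordinates. Hence $y_t\to z$ in $\Delta$, for any schedule.

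If all the series diverge, part 2 of Lemma 7 forces $G_Z(z)=0$ and $G_U(z)\ge0$. By (5), these are the KKT conditions. The second sentence of (b) then follows from (a).

**Proof of (a).** Let $z$ be a face saddle. Choose coordinates as above, and let $Z^*$ be the $Z$-coordinate of $z$. The field $G$ is a $C^1$ function of $(Z,e^U)$ near $(Z^*,0)$. Therefore its Jacobian with respect to $(Z,U)$ satisfies
$$DG\to\begin{pmatrix}A&0\\B&0\end{pmatrix}\qquad\text{as }(Z,e^U)\to(Z^*,0),$$
for some matrices $A$ and $B$.

Let $\phi(Z)$ be the restriction of $f$ to the face. On the face, $\nabla\phi=\Sigma_ZG_Z$, where $\Sigma_Z$ is the positive definite principal submatrix of $\Sigma$ indexed by the $Z$-coordinates. Write $\Sigma_0=\Sigma_Z(z)$. Since $G_Z(z)=0$, we have $A=\Sigma_0^{-1}\nabla^2\phi(Z^*)$.

The symmetric matrix $H_0=\Sigma_0^{-1/2}\nabla^2\phi(Z^*)\Sigma_0^{-1/2}$ has a negative eigenvalue. Also $\|H_0\|\le1$. Indeed, padding $w$ with zeros,
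$$|\nabla^2\phi(Z^*)[w,w]|=|\nabla^2f(z)[\Sigma w,\Sigma w]|\le w^\top\Sigma_0w.$$
Let $\epsilon$ be given by Theorem 1 for $H=H_0\oplus0$.

Change variables by $(Z,U)\mapsto(\Sigma_0^{1/2}Z,\nu U)$. This map respects the agents' blocks, so it preserves the form (2). The limiting Jacobian becomes
$$\begin{pmatrix}H_0&0\\\nu B\Sigma_0^{-1/2}&0\end{pmatrix}.$$
Choose $\nu>0$ and then $R>0$ so small that the new Jacobian is within $\epsilon$ of $H$ on the convex set
$$\Omega_z=\{|Z-Z^*|<R,\ U_j<\log R\text{ for all }j\}.$$

Let $S_{z,T}$ be the Borel set of states at time $T$ for which $y_t\in\Omega_z$ for all $t\ge T$, and $G_Z(y_t)\to0$. For two such orbits, convexity gives $|\delta G-H\delta y_t|\le\epsilon|\delta y_t|$. So (ii) holds.

The $Z$-coordinates of both orbits are bounded, $H$ involves only these coordinates, and $\delta G_Z\to0$. So (iii) holds as well. By Theorem 1 and Fubini's theorem, $S_{z,T}$ is null.

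There are finitely many faces. In each of them, countably many sets $\{|Z-Z^*|<R\}$ cover the face saddles. If $x_t$ converges to a face saddle, then so does $y_t$, as shown above. The state at some time $T$ therefore lies in one of countably many sets $S_{z,T}$. Proposition 2 completes the proof. ∎

### A.7 Proof of Theorem 5

Normalize $L=10$ and let $f(x)=\frac12x^\top Hx$, where
$$H=\begin{pmatrix}1&3&3\\3&1&7\\3&7&1\end{pmatrix}.$$
The eigenvalues are $10,-1,-6$, with eigenvectors $(2,3,3)$, $(3,-1,-1)$, $(0,1,-1)$. Agent $i$ controls $x_i$.

A step of (2) is the linear map $(I\oplus\rho)S(h)$ on $\mathbb R^6$, where
$$S(h)(x,q)=(x+hr,\,r),\qquad r=q-hH(x+hq).$$
Until Step 5 we allow the values $h^i=0$ and $\beta^i=0$. The formula for $\rho$ in (3) extends continuously to them.

**Step 1: rotations generate a large group.** The form $\mathcal E(x,q)=x^\top Hx+|q|^2$ has signature $(4,2)$. Let $\langle\cdot,\cdot\rangle_{\mathcal E}$ be its bilinear form. Put
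$$(a\wedge b)w=\langle b,w\rangle_{\mathcal E}\,a-\langle a,w\rangle_{\mathcal E}\,b,\qquad a_i=(e_i,0),\quad b_i=(0,e_i),\quad N_i=a_i\wedge b_i.$$
Thus $N_i(x,q)=(q_ie_i,-(Hx)_ie_i)$. Since $H_{ii}=1$, the vectors $a_i,b_i$ are orthonormal for $\mathcal E$, and $e^{2\pi N_i}=I$. So the finite products of the matrices $e^{uN_i}$, $0\le u\le2\pi$, form a group $\mathcal G$.

For $i\ne j$,
$$[N_i,N_j]=-H_{ij}\,b_i\wedge b_j,\qquad [b_i\wedge b_j,N_j]=a_j\wedge b_i,\qquad [N_i,a_j\wedge b_i]=a_j\wedge a_i.$$
Hence the $N_i$ generate $\mathfrak{so}(\mathcal E)$. A connected Lie group is generated by any one-parameter subgroups whose generators generate its Lie algebra. So $\mathcal G$ is the identity component of $O(\mathcal E)$. In particular, $e^{-N}\in\mathcal G$ for $N=N_1+N_2+N_3$.

By Witt's theorem, $O(\mathcal E)$ is transitive on each level set of $\mathcal E$ in $\mathbb R^6\setminus\{0\}$. These sets are connected in signature $(4,2)$. So $\mathcal G$ is transitive on them too.

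**Step 2: a product equal to zero.** Put $\hat H=H\oplus H$, $P=e^{-\hat H/2}$ and $B=I\oplus0$. Every $w\ne0$ is annihilated by some element of the semigroup generated by $\mathcal G$, $P$ and $B$:

- If $\mathcal E(w)>0$, move $w$ by $\mathcal G$ to a multiple of $b_1$ and apply $B$.
- If $\mathcal E(w)\le0$, let $u_1,u_6$ be unit eigenvectors of $H$ for $-1,-6$. Move $w$ to a multiple of $(ju_1,u_6)$, with $j=1$ if $\mathcal E(w)=0$ and $j=2$ otherwise. Since $\mathcal E(P(ju_1,u_6))=e^6-j^2e>0$, applying $P$ leads to the first case.

An element of minimal rank in this semigroup is zero, since otherwise we could annihilate a nonzero vector in its range. Fix a finite word in the letters $e^{uN_i}$, $P$ and $B$ whose product is zero.

For each $i$, the expression
$$\|(x,q)\|_i^2=(Hx)_i^2+\sum_{j\ne i}x_j^2+|q|^2$$
defines a norm. Choose $C_0\ge1$ so that every linear map that is nonexpansive for one of these three norms has Euclidean norm at most $C_0$.

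Replace each letter $B$ by $B_*=I\oplus(1+\beta_*)^{-1/2}I$. Take $\beta_*$ so large that the product of the word has norm at most $1/(6C_0^3)$. All constants below depend only on this word and on $\beta_*$, so they are absolute.

**Step 3: realizing the word with ideal damping.** In this step we replace $\rho_t$ by $(1+\beta_t)^{-1/2}$. Let $k$ be a large integer, and set $\beta_t=0$ unless stated otherwise.

- The letter $B_*$ is one step with $h=0$ and $\beta=\beta_*$.
- For $e^{uN_i}$, agent $i$ alone takes $7k^2$ steps with $h^i=u/(7k^2)$. Each equals $I+h^iN_i+O((h^i)^2)$, so their product is $e^{uN_i}+O(k^{-2})$.
- For $P$, note that $N^2=-\hat H$ and $S(hI)=I+hN-h^2\hat H+O(h^3)$. Hence $S(hI)=e^{hN-h^2\hat H/2}+O(h^3)$, and
$$S(I/k)^k=e^Ne^{-\hat H/(2k)}+O(k^{-2}).$$
 Follow these $k$ joint steps by the realization of a fixed product of rotations equal to $e^{-N}$. This cycle has product $e^{-\hat H/(2k)}+O(k^{-2})$. Repeating it $k$ times gives $P+O(1/k)$.

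The resulting finite schedule has $\|h_t\|\le1/k$ and $\sum_t\|h_t\|=O(k)$. Its product has norm at most $1/(6C_0^3)+O(1/k)$.

Every product of consecutive steps has norm $O(1)$. Indeed, there are $O(k)$ full cycles, each equal to $I+O(1/k)$. Each of the boundedly many remaining pieces has $\sum\|h_t\|=O(1)$.

**Step 4: the true damping.** Start with $\gamma_0^i=\mu/2$. If $\gamma_t\le\mu$, then $\gamma_t\le\bar\gamma_{t+1}\le\mu$. Only boundedly many steps have $\beta_t\ne0$. Thus $\mu/\Lambda\le\gamma_t^i\le\mu$ throughout, for an absolute $\Lambda$, and $s_t^i\le h_t^i\sqrt\mu$. By (3),
$$\bigl|\rho_t^i-(1+\beta_t^i)^{-1/2}\bigr|=O\bigl(\sqrt\mu\,(h_t^i+h_{t+1}^i)\bigr).$$
The steps added below also have $\|h\|\le1/k$. So the deviations of the true step matrices from the ideal ones have total norm $O(k\sqrt\mu)$.

Expand the true product in these deviations and use the bound on consecutive products. This shows that it differs from the ideal product by $O(k\sqrt\mu)$, provided $k\sqrt\mu\le1$. Hence there are an absolute integer $k_0\ge1$ and an absolute $\epsilon_0>0$ such that the true product has norm at most $1/(2C_0^3)$ whenever
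$$k\ge k_0,\qquad k\sqrt\mu\le\epsilon_0.\tag{11}$$

**Step 5: closing the period.** It remains to restore each $\gamma^i$. For $i=1,2,3$ in turn, let agent $i$ alone take steps with $h^i=1/k$ and $\beta=0$ until $\gamma^i>\mu/2$. This takes finitely many steps, since each multiplies $\mu-\gamma^i$ by $1-s^i\le1-\sqrt{\mu/\Lambda}/k$.

During agent $i$'s phase, the pair $((Hx)_i,q_i)$ follows the scalar iteration (2) with $G(y)=y$. By (6), $(Hx)_i^2+q_i^2$ does not increase. The other positions are fixed, and the other momenta do not increase in absolute value. So the phase is nonexpansive for $\|\cdot\|_i$, and it has norm at most $C_0$ whatever its length.

Finish with one step with $h=0$ and $\beta^i=2\bar\gamma^i/\mu-1>0$. It has norm at most $1$ and resets every $\gamma^i$ to $\mu/2$. The whole period has norm at most $1/2$.

Now replace all zero values of $h_t^i$ and $\beta_t^i$ by small positive numbers, keeping the same formula for the last $\beta^i$. By continuity, the norm of the period map stays below $1$. Repeat this schedule periodically.

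Given $\bar\alpha<1/10$, take $k=k_0\lceil\bar\alpha^{-1/2}\rceil\le2k_0\bar\alpha^{-1/2}$. Then $\alpha_t^i\le k^{-2}\le\bar\alpha$. Condition (11) holds if $\bar\alpha\ge4k_0^2\mu/\epsilon_0^2$, which has the form $\bar\alpha\ge C\mu/L^2$.

Every orbit now satisfies $(x_t,q_t)\to0$. Since $v_t=x_t+h_tq_t/\theta_t$ with periodic coefficients, also $v_t\to0$. This proves (a).

**Step 6: simplices.** Let $p_i=x_{i1}$ and
$$f=2\,(p-\tfrac12\mathbf 1)^\top H\,(p-\tfrac12\mathbf 1).$$
The nonzero eigenvalues of $\nabla^2f\,\Sigma$ are those of $H\operatorname{diag}(4p_i(1-p_i))$, so $L=10$ is a valid smoothness constant. In the coordinates $Z_i=\log(p_i/(1-p_i))$, the field (5) satisfies $G(0)=0$ and $DG(0)=H$.

With the schedule above, the period map of A-MWU fixes the origin, and its differential there has norm less than $1$. The origin therefore attracts a neighborhood. It corresponds to $x=v$ equal to the interior strict saddle $p=\frac12\mathbf 1$, which proves (b). ∎
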